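# A digit-by-digit proof of the stopping bound for genetic algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Aytug, Bhattacharrya and Koehler found the smallest transition probability of a genetic algorithm over an alphabet of size $2^x$ and deduced a bound on its running time. We prove both results in a few lines from the definition of the algorithm, for every alphabet size. The bound applies to each population separately. We show that it fails for all populations simultaneously, and give the correction with the best possible constant.

*Keywords:* Genetic algorithm; Stopping criteria; Mutation

## 1. Introduction

A genetic algorithm (GA) keeps a population of strings and renews it by selection, crossover and mutation. Since the search is random, one asks how many iterations suffice to meet an optimal string with a prescribed probability.

Nix and Vose (1992) described the binary GA as a Markov chain on populations. Aytug and Koehler (1996) turned the smallest entry of its transition matrix into a stopping rule. Aytug, Bhattacharrya and Koehler (1996), hereafter ABK, extended this to alphabets of size $2^x$. Their proof expands the transition probabilities, applies an exclusive-or symmetry, and estimates the crossover formula by eight inequalities in two cases. It also imports a lemma on multinomial distributions and a first-passage bound.

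It is known that mutation alone can carry such arguments. Davis and Principe (1993) used it to bound transition probabilities from below. Rudolph (1994) proved their positivity by treating a binary population as one long string. The closest work, and the simplest earlier argument known to us, is that of Greenhalgh and Marshall (2000). They bound the probability that mutation turns an arbitrary string into an optimal one, and obtain a better stopping rule for finding an optimal *string* (see also Aytug and Koehler, 2000). The idea of disregarding selection and crossover belongs to these authors.

In this paper we apply that idea to a single digit. A proof of ABK's theorems through strings computes a mutation probability in terms of Hamming distance, minimizes over the distance, and then passes from strings to populations. Taking the minimum at one digit, before multiplying, replaces these three steps by one product. No case distinction or auxiliary lemma remains. The saving over ABK is large. The saving over Greenhalgh and Marshall is a modest streamlining of the same principle, and we describe their argument from memory rather than from a line-by-line comparison.

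Section 2 fixes the model. Section 3 proves ABK's three theorems under their original numbers, and then treats the separate question of seeing all populations in one run. Section 4 summarizes.

## 2. Notation

Let

- $K\ge2$ be the size of the alphabet $\{0,1,\dots,K-1\}$,
- $\gamma$ be the length of a string, and $N=K^\gamma$ the number of strings,
- $n$ be the number of strings in a population,
- $\chi\in[0,1]$ and $\mu\in(0,1)$ be the crossover and mutation rates,
- $\delta\in(0,1)$ be the required confidence,
- $a=\min\{\mu/(K-1),\,1-\mu\}$, and
- $p=a^{n\gamma}$.

### 2.1. Preliminaries

A *population* is a multiset of $n$ strings. Listing its strings in some order gives an $n\times\gamma$ *array* of digits. The fitness function is positive and otherwise arbitrary. One iteration has two stages.

1. *Selection and crossover.* Two parents are drawn in proportion to fitness. With probability $\chi$ they are crossed at a uniformly chosen point. One of the two resulting strings is kept at random. This is done $n$ times independently, filling an array.
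2. *Mutation.* Independently, each digit of the array stays unchanged with probability $1-\mu$ and becomes each of the other letters with probability $\mu/(K-1)$.

The rows of the mutated array form the next population. We write $Q_{i,j}$ for the probability that population $j$ follows population $i$.

This is ABK's matrix $Q$. Their formula for $r_{i,j}(0)$ is the probability that given parents yield the zero string in this procedure, and their multinomial formula expresses the independence of the $n$ rows. We need neither formula.

## 3. Derivation of the bounds

We first find the smallest entry of $Q$ and then read off the stopping bound.

**Theorem 3.1.** *The smallest entry of $Q$ is $p$. That is, it equals $(\mu/(K-1))^{n\gamma}$ if $\mu<(K-1)/K$, and $(1-\mu)^{n\gamma}$ otherwise.*

**Proof.** Write population $j$ as an array, in any one order. Whatever the first stage delivers, each of the $n\gamma$ digits agrees with this array after mutation with probability at least $a$, independently of the others. Hence $Q_{i,j}\ge a^{n\gamma}=p$.

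If every digit of population $i$ is 0, the first stage delivers only zeros. The next population then has every digit 0 with probability $(1-\mu)^{n\gamma}$, and every digit 1 with probability $(\mu/(K-1))^{n\gamma}$. One of these two entries is $p$. □

**Theorem 3.2.** *From any initial population, each population $j$ is seen with probability at least $\delta$ within*

$$\bar t=\left\lceil\frac{\ln(1-\delta)}{\ln\bigl(1-\min\{(\mu/(K-1))^{n\gamma},\,(1-\mu)^{n\gamma}\}\bigr)}\right\rceil$$

*iterations. In particular, so is an optimal string.*

**Proof.** Whatever has happened so far, the next iteration misses $j$ with probability at most $1-p$. So $t$ iterations all miss $j$ with probability at most $(1-p)^t$, and $(1-p)^{\bar t}\le1-\delta$. For the last assertion, let $j$ contain an optimal string. □

This completes the proof of the main result. ABK's comparison of codings follows at once. The left inequality below is their condition, and the right one makes it sufficient as well.

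**Theorem 3.3.** *Let $K=2^x$. Code a search space either by $x\gamma$ bits with mutation rate $\mu_2\le1/2$, or by $\gamma$ digits from an alphabet of size $K$ with mutation rate $\mu_K$. For equal $n$ and $t\ge1$, the guaranteed confidence $1-(1-p)^t$ of the second coding is at least that of the first if and only if*

$$(2^x-1)\,\mu_2^x\le\mu_K\le1-\mu_2^x .$$

**Proof.** The confidence increases with $p$. Taking $n\gamma$-th roots of the two values of $p$ gives the condition $\min\{\mu_K/(K-1),\,1-\mu_K\}\ge\mu_2^x$. □

The wording of Theorem 3.2 needs a comment. ABK speak of seeing "all populations" with probability $\delta$. Their Eq. (2) is a maximum of bounds for individual populations, and Theorem 3.2 states what it yields. The stronger reading, that with probability $\delta$ one run of length $\bar t$ contains every population, is false. Take $K=4$, $\gamma=2$, $n=1$, $\mu=3/4$ and $\delta=1/2$. Then $p=1/16$ and $\bar t=11$, so a run contains at most 12 of the 16 populations, counting the initial one.

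A union bound repairs this reading by multiplying the failure probability by the number of populations, $\binom{N+n-1}{n}$. The next theorem shows that the number of *strings* is enough. For $n=1$ it is the usual coupon collector estimate (see Doerr, 2018, Section 9). The tickets in its proof are the standard splitting of a transition law, which goes back to Doeblin (see Nummelin, 1978).

**Theorem 3.4.** *From any initial population, the probability that some population is produced by none of the first $t$ iterations is at most $N(1-p)^t$. Thus*

$$\left\lceil\frac{\ln\bigl((1-\delta)/N\bigr)}{\ln(1-p)}\right\rceil$$

*iterations suffice to see all populations in one run with probability at least $\delta$. For any $K$, $\gamma$ and $n$, no factor smaller than $N$ is valid for all $\mu$ and $t$.*

**Proof.** By the proof of Theorem 3.1, given the past, the next iteration produces each of the $N^n$ arrays $u$ with some probability $P(u)\ge p$. We may therefore simulate the GA as follows. At each iteration draw an independent ticket, which names each array with probability $p$ and is otherwise blank. If it names an array, produce that array. If it is blank, produce $u$ with probability $(P(u)-p)/(1-N^np)$. (Blanks do not occur when $N^np=1$.)

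Let $S$ be the set of arrays named by none of the first $t$ tickets. Its distribution is invariant under every permutation of the set of arrays. The *pure* array of a string is the array with that string in every row. Let $Y$ be the set of strings whose pure arrays lie in $S$, so that

$$\mathrm E|Y|=N(1-p)^t.$$

Let $C_j$ be the set of arrays representing population $j$, and let $B_j$ be the event $\{Y=\emptyset,\ C_j\subseteq S\}$. If $j$ is missed, then $C_j\subseteq S$. Hence

$$\Pr\{\text{some population is missed}\}\le\Pr\{|Y|\ge1\}+\sum_j\Pr(B_j). \tag{1}$$

Let $A$ be the set of distinct strings in $j$, and let $s=|A|$. If $s=1$, then $B_j$ is impossible. Suppose $s\ge2$. Then $C_j$ contains no pure array. Also $|C_j|\ge n$, since a string of multiplicity $k$, with $0<k<n$, can be placed in $\binom nk\ge n$ ways.

For each $s$-element subset $D$ of $C_j$, exchange the arrays of $D$ with the pure arrays of the strings in $A$. This permutation carries $B_j$ to the equally likely event

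$$\{Y=A,\ C_j\setminus S=D\}.$$

These events are disjoint for different $D$, and there are at least $\binom ns\ge\binom{n-1}{s-1}$ of them. Therefore

$$\binom{n-1}{s-1}\Pr(B_j)\le\Pr\{Y=A\}.$$

Exactly $\binom{n-1}{s-1}$ populations have $A$ as their set of distinct strings. Summing over these populations, and then over $A$, gives $\sum_j\Pr(B_j)\le\Pr\{|Y|\ge2\}$. The right side of (1) is thus at most

$$\Pr\{|Y|\ge1\}+\Pr\{|Y|\ge2\}\le\mathrm E|Y|=N(1-p)^t.$$

For the last assertion take $\mu=(K-1)/K$. The successive arrays are then independent and uniform, and $p=N^{-n}$. By the first two terms of inclusion–exclusion, some pure array, and hence some population, is missed with probability at least

$$N(1-p)^t-\binom N2(1-2p)^t .$$

The ratio of this expression to $(1-p)^t$ tends to $N$ as $t\to\infty$. □

## 4. Summary

ABK's minimum transition probability and stopping bound follow from two facts. Mutation gives any digit any prescribed value with probability at least $a$, and selection and crossover leave the all-zero population unchanged. Only the exactness of the minimum uses the second fact. The stopping bounds therefore hold for every alphabet size and for arbitrary selection and crossover rules that precede mutation. Requiring all populations to appear in the same run multiplies the bound on the failure probability by $N$, and this factor is best possible.
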